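# Staggered Attacks on Elastic Restaking Networks

Claude

*Autonomous unpublished manuscript*

### What an attacker gains by taking turns

## Abstract

In an elastic restaking network, a validator can be slashed for part of its stake and keep serving, with each allocation capped at the stake it has left. Such a network is called secure if no single attack yields prizes that cover the stake it destroys. But a partial loss can also lower the stake needed to attack other services. We ask how much validators gain by attacking in several rounds, with slashing applied between rounds. In the atomic model the known answer is nothing.

In the elastic model the gain is unbounded. With a common attack threshold $\theta$ and restaking degree at most $d$, the worst-case ratio of prize to cost in a secure network is
$$1+\tfrac12\sqrt{(1-\theta)d}+O_\theta(d^{-1/2}),$$
and two rounds suffice to reach it. Up to the same error, this is also the overcollateralization needed to keep arbitrarily small shocks from causing large cascades.

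We give two defenses. For a common threshold, we find the exact margin that the generalized EigenLayer condition needs, about 13.8% at $\theta=1/3$. And if all validators allocate in the same proportions, staggering saves at most the largest validator's stake, at any degree and for any thresholds.

## 1 Introduction

Restaking lets a validator pledge one deposit to several services, each of which may slash it. A coalition that controls a threshold fraction of a service's stake can extract a prize from that service. The network is secure if every such attack costs more stake than its prizes are worth [3].

This definition considers one attack. In *atomic* networks, where an attacker forfeits its whole deposit, that loses no generality. Durvasula and Roughgarden [2] showed that a sequence of attacks can be merged into one attack of the same cost. Their bound on cascading failures rests on the same argument.

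Bar-Zur and Eyal [1] introduced *elastic* networks. A validator may allocate part of its stake to a service, attack with part of that allocation, and lose only what it used. Its remaining stake goes on backing its other allocations. They keep the one-attack definition of security, although validators now survive their attacks and the network changes as a result. We ask: **is a secure elastic network still secure if the attackers take turns?**

We define *staggered attacks* (§3), using the slashing rule of [1] between rounds. Three validators and two services already show that the answer is no (§4). A validator who loses one unit of stake can lower the attack requirement of many services at once. Achieving the same effect within one attack would cost it stake for each of those services.

We then determine how large the gain can be (§5). It is governed by the *restaking degree*, the ratio of a validator's allocations to its stake. There is no gain at degree at most 1, and the worst-case gain grows as the square root of the degree. With threshold $1/3$ and degree 27, every single attack on a network can cost more than its prize, while a two-round attack earns almost three times its cost.

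The same quantity controls cascades (§6). In an atomic network, any fixed margin between costs and prizes keeps a cascade proportional to the shock that started it [2]. In an elastic network, the margin must outweigh the gain from staggering.

Finally, we identify designs that withstand staggering (§7). These include the equilibrium that Bar-Zur and Eyal obtain from their reward scheme, given a reserve equal to the largest validator's stake.

Our contributions are:

1. an upper bound on the gain from staggering in any elastic network (Theorem 1);
2. for a common threshold $\theta$, the worst-case gain up to an additive $O_\theta(d^{-1/2})$, and its exact value in a low-degree range (Theorem 2);
3. for a common threshold, the critical margin for cascades, to the same precision (Theorem 3);
4. for a common threshold, the exact margin that makes the generalized EigenLayer condition sufficient against staggered attacks (Theorem 4); and
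5. a proof that proportional networks are immune up to one validator's stake (Theorem 5).

## 2 Related Work

**Restaking security.** EigenLayer [3] introduced the atomic model and a sufficient condition for its security. Bar-Zur and Eyal [1] extended both to elastic networks. They also allow Byzantine services to slash validators before a single attack, but they do not consider sequences of attacks. Mamageishvili and Sudakov [6] prove a square-root law for a different quantity, the stake that restaking saves over separate protocols. Zhang, Cho and Marmolejo-Cossío [9] study how stake reuse affects the risk from random slashing.

**Cascades.** The closest work is that of Durvasula and Roughgarden [2]. In their atomic model, suppose every attack costs at least $1+\gamma$ times its prize. Then a shock to a $\psi$ fraction of the stake leads to the loss of at most a $(1+1/\gamma)\psi$ fraction. We adapt their merging construction and their derivation of this bound. What is new is that merging now has a price, which we determine. Chitra and Pai [4] observe that merging can also fail in atomic networks when prizes are submodular. Our prizes are additive.

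**Attacks over time and across identities.** A forum post [8] describes dynamic attacks that succeed although EigenLayer's inequalities hold. It concerns the atomic model, where staggering alone gains nothing. Shang, Yu and Chen [7] show that partial slashing weakens deterrence for a single provider who cheats repeatedly, because its later penalties shrink. Our effect acts across services and lowers the requirement for other validators. Chitra, Penna and Schneider [5] study validators who split into several identities. Staggered attacks need no new identities, and they retain an advantage even when validators are arbitrarily small (Theorem 4).

## 3 Restaking Networks and Staggered Attacks

### 3.1 Networks and Single Attacks

We use the model of [1]. A network has finite sets $V$ of validators and $S$ of services. Validator $v$ has stake $\sigma_v>0$ and allocates $w_{vs}\in[0,\sigma_v]$ to service $s$. Service $s$ has a threshold $\theta_s\in(0,1)$, a prize $\pi_s>0$, and total allocation $W_s=\sum_v w_{vs}$. The *restaking degree* of the network is $\max_v\sum_s w_{vs}/\sigma_v$. We write $x_+=\max(x,0)$.

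An *attack* on a nonempty set $A\subseteq S$ chooses amounts $\alpha_{vs}\in[0,w_{vs}]$ such that
$$\sum_v\alpha_{vs}\ge\theta_sW_s\qquad\text{for every }s\in A.$$
Validator $v$ loses $\min(\sigma_v,\sum_{s\in A}\alpha_{vs})$. The *cost* $C$ is the sum of these losses, and the *prize* is $\Pi=\sum_{s\in A}\pi_s$. The attack is *profitable* if $C\le\Pi$.

A network is *secure* if it has no profitable attack, which is equivalent to the game-theoretic definition in [1, §5]. It has *slack* $\rho\ge1$ if $C>\rho\Pi$ for every attack. It is *$\beta$-budget robust* if $C>\Pi+\beta$ for every attack.

### 3.2 Staggered Attacks

When a validator's stake falls to $r$, elastic slashing reduces each of its allocations $w_{vs}$ to $\min(w_{vs},r)$. This rule is stated in [1, §3.4] for losses caused by Byzantine services. We apply it to every loss.

**Definition 1 (Staggered Attack).** A *staggered attack* is a finite sequence of attacks, called *rounds*, on disjoint sets of services. After each round, losses are deducted and allocations are reduced by elastic slashing. Each round is an attack on the resulting network, so its thresholds refer to the current allocations. The cost $C$ and prize $\Pi$ are the totals over all rounds, and the staggered attack is *profitable* if $C\le\Pi$.

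Prizes stay fixed, and nobody deposits or reallocates stake between rounds. If a profitable staggered attack divides its prize in proportion to losses, as single attacks do in [1], no participant is worse off.

**Definition 2 (Staggering Gap).** The gap $\Gamma(\theta,d)$ is the supremum of $\Pi/C$ over all staggered attacks on secure networks whose thresholds all equal $\theta$ and whose restaking degree is at most $d$.

Rescaling prizes shows that, within this class, slack above $\Gamma$ excludes profitable staggered attacks and slack below $\Gamma$ does not.

### 3.3 Shocks and Cascades

A *shock* removes an amount $z_v\in[0,\sigma_v]$ from each validator, followed by elastic slashing. Its size is $Z=\sum_v z_v$. This covers both Byzantine services [1] and the disappearance of whole validators [2]. As in [2], a *cascade* is a staggered attack in which every round is profitable by itself.

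## 4 Staggered Attacks Are Cheaper

Take three validators with stake 9 each, and two services with threshold $1/3$ and prize $3.9$. The allocations are:

| | $v_0$ | $v_1$ | $v_2$ |
|---|---|---|---|
| $s_1$ | 9 | 3 | 0 |
| $s_2$ | 0 | 9 | 3 |

Attacking a service takes 4 units. No validator can usefully supply more than 7 units in total, so the cap of 9 on losses does not help. Every attack therefore costs at least 4 per service, and the network is secure.

Now let $v_1$ and $v_0$ attack $s_1$ with 3 units and 1 unit. Then $v_1$ has 6 units left, and the total allocation to $s_2$ falls from 12 to 9. In a second round, $v_2$ attacks $s_2$ alone with its 3 units. The coalition loses 7 and collects 7.8.

Extending the chain gives the following bound, proved in Appendix A.

**Proposition 1.** *If $\theta\le\sqrt2-1$, then $\Gamma(\theta,1+\theta)\ge1+\theta$.*

## 5 Security Analysis

We first bound the price of merging several rounds into one (§5.1), and then give networks that nearly attain the bound (§5.2). The proofs are in Appendix B.

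### 5.1 Merging the Rounds

**Theorem 1 (Merging).** *Consider a network with restaking degree at most $d$ and thresholds in $[\theta_-,\theta_+]$. Suppose that a shock, possibly zero, and a subsequent staggered attack on the services $A$ together destroy $\Lambda$ units of stake. Then the original network has a single attack on $A$ of cost at most*
$$\Lambda\left(1+\min\left\{\theta_+(\lceil d\rceil-1),\ \frac d2\sqrt{\frac{1-\theta_-}{d-1}}\right\}\right).$$
*For $d\le1$, the bound is $\Lambda$.*

We denote this factor by $\overline\Gamma(\theta,d)$ when $\theta_-=\theta_+=\theta$. Networks that only partition stake have degree at most 1, so staggering gains nothing against them.

### 5.2 The Staggering Gap

The extremal networks are grids. Each service in the grid is shared by a *row* validator and a *column* validator. In the first round, each row sacrifices a small fraction of its stake elsewhere. In the second round, the columns have just enough stake to attack the entire grid.

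**Proposition 2.** *Let $M,N\ge1$ be integers, and put $D=(1-\theta)M$ and $x=\theta N$. There are secure networks with common threshold $\theta$ and degree at most $\max(M,N)+1/\theta$ that have two-round attacks with $\Pi/C$ arbitrarily close to*
$$1+\frac{Dx}{D+x^2}.$$

The square root comes from a tradeoff. A row with more services gains more from its sacrifice, but more columns must then give up their stake to outvote it.

**Theorem 2 (Staggering Gap).** *For every $\theta\in(0,1)$ and $d>0$, we have $\Gamma(\theta,d)\le\overline\Gamma(\theta,d)$. Moreover:*

1. *As $d\to\infty$, both $\Gamma$ and $\overline\Gamma$ equal $1+\frac12\sqrt{(1-\theta)d}+O_\theta(d^{-1/2})$. The lower bound uses two rounds.*
2. *If $\theta\le\sqrt2-1$ and $1+\theta\le d\le2$, then $\Gamma=\overline\Gamma=1+\theta$.*

The bounds are close at moderate degrees too. For $\theta=1/3$, they give:

| Degree $d$ | Lower bound | Upper bound | Construction |
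|---|---|---|---|
| $4/3$ to $2$ | $4/3$ | $4/3$ | chain |
| $9$ | $2$ | $2.30$ | grid, $M=N=6$ |
| $27$ | $3$ | $3.17$ | grid, $M=24$, $N=12$ |

Changing how allocations shrink does not prevent the grid attack. It works under every rule that leaves unslashed validators alone and never lets an allocation exceed the remaining stake.

## 6 Robustness Analysis

A profitable staggered attack may begin with rounds that lose money. One might therefore hope for safety against validators who join only immediately profitable attacks. After a small shock, this restriction gives no protection in the worst case. The proof is in Appendix C.

**Theorem 3 (Cascades).** *Consider networks with common threshold $\theta$, degree at most $d$, and slack $\rho\ge1$.*

1. *If $\rho>\overline\Gamma(\theta,d)$, then a shock of size $Z$ and any subsequent cascade together destroy at most $\dfrac{\rho}{\rho-\overline\Gamma(\theta,d)}\,Z$.*
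2. *If $\rho<\Gamma(\theta,d)$, then there is an $\eta>0$ with the following property. For every $\psi>0$, some such network has a shock of at most a $\psi$ fraction of its stake, followed by a cascade that destroys at least an $\eta$ fraction.*

With $\overline\Gamma=1$ and $\rho=1+\gamma$, the first part gives the factor $1+1/\gamma$ of [2]. By Theorem 2, the critical slack in elastic networks is $1+\frac12\sqrt{(1-\theta)d}+O_\theta(d^{-1/2})$. For $\theta=1/3$ and $d=2$, it is exactly $4/3$.

## 7 Networks That Withstand Staggering

We now give two guarantees that do not deteriorate with the degree. The proofs are in Appendix D.

### 7.1 Sufficient Conditions

Assume $W_s>0$ for every service, and define its *load* as $\lambda_s=\pi_s/(\theta_sW_s)$. The *generalized EigenLayer condition* requires
$$\lambda_s<1\ \text{ for every }s,\qquad \sum_s\lambda_sw_{vs}<\sigma_v\ \text{ for every }v.$$
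It implies security [1, §5.1]. We say that it holds *with margin $\rho$* if it holds after all prizes are multiplied by $\rho$. Define
$$\kappa(\theta)=1+\frac{\theta\sqrt{1-\theta}}{\sqrt{1-\theta}+2\sqrt\theta}.$$

**Theorem 4 (Exact Margin).**

1. *If all thresholds equal $\theta$ and the condition holds with margin $\kappa(\theta)$, then no staggered attack is profitable.*
2. *For every $\rho\in[1,\kappa(\theta))$, some network with common threshold $\theta$ satisfies the condition with margin $\rho$ and has a profitable two-round attack. Each validator can be made to hold an arbitrarily small fraction of the total stake.*
3. *For unequal thresholds, margin $1+\max_s\theta_s$ excludes profitable staggered attacks.*

For example, $\kappa(1/3)=1+(\sqrt2-1)/3\approx1.138$ and $\kappa(1/2)=7/6$. The latter value is approached with only five validators and four services.

### 7.2 Proportional Networks

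A network is *proportional* if there are numbers $\phi_s\in[0,1]$ such that $w_{vs}=\phi_s\sigma_v$ for all $v$ and $s$. This class contains the reward equilibrium of [1, §8]. It also contains the *symmetric* networks of [1], which are the proportional networks with equal stakes and a common threshold.

**Theorem 5 (Proportional Networks).** *Consider a proportional network with arbitrary thresholds. Suppose that a shock, possibly zero, and a subsequent staggered attack on $A$ together destroy $\Lambda$ units of stake. Then the original network has a single attack on $A$ of cost at most $\Lambda+\max_v\sigma_v$. If the network is symmetric and $\theta|V|$ is an integer, the bound improves to $\Lambda$.*

Consequently, if a proportional network is $(\beta+\max_v\sigma_v)$-budget robust, every staggered attack on it has $C>\Pi+\beta$.

The additive term cannot be dropped. Consider one validator with stake 1, fully allocated to three services of threshold $1/3$. Attacking them together costs 1, while attacking them in turn costs $1-(2/3)^3=19/27$.

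## 8 Conclusion

Partial slashing makes the timing of attacks matter. A secure elastic network can admit a staggered attack whose prize exceeds its cost by a factor of order $\sqrt d$. Overcollateralization of the same order is needed to contain cascades. A designer can avoid this growth by enforcing the generalized EigenLayer condition with a constant margin, or by keeping allocations proportional and validators small.

Our lower bounds are worst-case constructions, not measurements of deployed networks. We leave open the exact gap at intermediate degrees and the exact margin for unequal thresholds.

## A Proofs Deferred from Section 4

**Proof of Proposition 1.** Take validators $v_0,\dots,v_n$ of stake 1 and services $s_1,\dots,s_n$. Service $s_i$ receives allocation 1 from $v_{i-1}$ and allocation $\theta$ from $v_i$. Its prize is $(1-\varepsilon)\theta(1+\theta)$. The degree is at most $1+\theta$.

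Any attack can be reduced, without raising its cost, to use exactly $\theta(1+\theta)$ on each target. Each validator then uses at most $\theta(1+\theta)+\theta$, which is at most 1 because $\theta\le\sqrt2-1$. So the reduced attack costs exactly $\theta(1+\theta)$ per target, and the network is secure.

In round 1, attack $s_1$ with $\theta$ from $v_1$ and $\theta^2$ from $v_0$. At the start of round $i\ge2$, validator $v_{i-1}$ has stake $1-\theta$, so $s_i$ has total allocation 1. Validator $v_i$ attacks it alone with $\theta$. The total cost is $n\theta+\theta^2$, and $\Pi/C\to1+\theta$ as $n\to\infty$ and $\varepsilon\to0$. ∎

## B Proofs Deferred from Section 5

### B.1 Notation and the Merged Attack

Fix a shock and a subsequent staggered attack on $A$. Sums over services range over $A$ unless otherwise indicated. Let $R_v$ be the final stake of $v$, and put $L_v=\sigma_v-R_v$, so that $\Lambda=\sum_vL_v$. Call $v$ a *survivor* if $R_v>0$, and *exhausted* otherwise.

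For $s\in A$, consider the round in which $s$ is attacked. Let $w'_{vs}$ be the allocation of $v$ to $s$ in that round, and let $a_{vs}\le w'_{vs}$ be the amount it uses. If $r$ is its stake at the start of the round, then $w'_{vs}=\min(w_{vs},r)$ and $R_v\le r-a_{vs}$. We therefore have
$$\sum_v\,(a_{vs}-\theta_sw'_{vs})\ge0\qquad\text{for every }s\in A, \tag{1}$$
$$w'_{vs}\ge\min(w_{vs},\,R_v+a_{vs}), \tag{2}$$
$$0\le w_{vs}-w'_{vs}\le w_{vs}L_v/\sigma_v\le L_v, \tag{3}$$
$$\sum_sa_{vs}=L_v-z_v\qquad\text{for every survivor }v. \tag{4}$$
Here (3) follows from $w'_{vs}\ge\min(w_{vs},R_v)\ge w_{vs}R_v/\sigma_v$. Equation (4) holds because a survivor's losses are never capped.

Following the idea of [2, Lemma 1], let each validator make up for the allocation it had lost:
$$\hat\alpha_{vs}=a_{vs}+\theta_s(w_{vs}-w'_{vs}).$$
Then $0\le\hat\alpha_{vs}\le w_{vs}$, and (1) gives $\sum_v\hat\alpha_{vs}\ge\theta_sW_s$. Thus $\hat\alpha$ is an attack on $A$ in the original network. Let $\hat c_v$ be the loss of $v$ in this attack. An exhausted validator satisfies $\hat c_v\le\sigma_v=L_v$.

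Let $K_v=\{s\in A:w'_{vs}<w_{vs}\}$. By (2),
$$w'_{vs}\ge R_v+a_{vs}\qquad\text{for }s\in K_v. \tag{5}$$

### B.2 Proof of Theorem 1

**The linear bound.** Put $\bar d=\lceil d\rceil$. Fix a survivor, scale its stake to 1, and drop the subscript $v$. Let $\Delta=\sum_{s\in K}(w_s-w'_s)$. We claim that
$$\Delta\le(\bar d-1)L+z.$$
If $|K|\le\bar d-1$, this follows from (3). Otherwise, use $w_s\ge a_s$ outside $K$, followed by (5) and (4):
$$\Delta\le\Big(\bar d-\sum_{s\in A\setminus K}a_s\Big)-\sum_{s\in K}(R+a_s)\le\bar d-(L-z)-\bar dR=(\bar d-1)L+z.$$
Hence $\hat c\le L-z+\theta_+\Delta\le(1+\theta_+(\bar d-1))L$. Summing over all validators proves the first bound, including the case $d\le1$.

**The square-root bound.** Let $d>1$, and assume $\Lambda>0$, since otherwise $\hat\alpha=0$. Define
$$g_v=(\hat c_v-L_v)_+,\qquad e_v=\sum_s(a_{vs}-\theta_sw'_{vs}).$$
By (1), $\sum_ve_v\ge0$.

If $L_v=0$, then $g_v=0$ and $e_v\le0$. If $v$ is exhausted, then $g_v=0$ and
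$$e_v\le\sum_s(1-\theta_s)w'_{vs}\le(1-\theta_-)\,d\,L_v.$$

Now let $v$ be a survivor with $L_v>0$, and put $x_v=\sum_{s\in K_v}\theta_s$. Since $\hat c_v\le\sigma_v$, we have $g_v\le R_v$. By (3) and (4), we also have $g_v\le x_vL_v$. Multiplying gives $x_vR_v\ge g_v^2/L_v$. Using (5) on $K_v$ and $w'_{vs}\ge a_{vs}$ elsewhere,
$$e_v\le\sum_s(1-\theta_s)a_{vs}-x_vR_v\le(1-\theta_-)L_v-\frac{g_v^2}{L_v}.$$

Let $y\Lambda$ be the total loss of the survivors. Summing the bounds on $e_v$ yields
$$\sum_{v:\,L_v>0,\ R_v>0}\frac{g_v^2}{L_v}\le(1-\theta_-)\big(y+d(1-y)\big)\Lambda.$$
By Cauchy–Schwarz,
$$\Big(\sum_vg_v\Big)^2\le(1-\theta_-)\,y\big(d-(d-1)y\big)\Lambda^2\le\frac{(1-\theta_-)d^2}{4(d-1)}\Lambda^2.$$
The merged attack costs at most $\Lambda+\sum_vg_v$, which proves the second bound. ∎

### B.3 Proof of Proposition 2

**Construction.** Put
$$\ell=\frac1{1+x},\qquad\delta=\frac{\theta(1-\ell)}{1-\theta},\qquad q=\lceil1/\theta\rceil.$$
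There are $M$ rows of stake 1 and $N$ columns of stake $\delta$. For each row and column there is a *grid service*, to which both allocate their entire stake. It has prize $\theta\ell$, and we say that the row *owns* it.

Each validator also owns $q$ *private services*, to which nobody else allocates. A row allocates $\ell/(\theta q)$ to each of its private services, and each has prize $\ell/q$. A column allocates $\delta/(\theta q)$ to each, and each has prize $\delta/q$. These allocations are legal because $\theta q\ge1$. Rows have degree $N+\ell/\theta$, and columns have degree $M+1/\theta$.

**Single attacks.** Attacking any service requires its owner to use at least its prize. This is immediate for private services. For a grid service, the column supplies at most $\delta$, so the row must supply at least $\theta(1+\delta)-\delta=\theta\ell$.

The prizes owned by a row total $\ell+N\theta\ell=1$, and those owned by a column total $\delta$. In both cases this is the validator's stake. So even after its loss is capped, each validator loses at least the prizes of the attacked services it owns. Thus $C\ge\Pi$ for every attack, and multiplying all prizes by $1-\varepsilon$ makes the network secure.

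**The staggered attack.** In round 1, every row attacks its private services and loses $\ell$. Each grid service now has total allocation $1-\ell+\delta$, and $\theta(1-\ell+\delta)=\delta$. In round 2, the columns attack all grid services and their own private services, losing $\delta$ each.

Using $1=(1+x)\ell$ and $N\delta=x^2\ell/(1-\theta)$, we obtain
$$\frac{\Pi}{(1-\varepsilon)C}=\frac{M+N\delta}{M\ell+N\delta}=\frac{D(1+x)+x^2}{D+x^2}=1+\frac{Dx}{D+x^2}.\qquad∎$$

### B.4 Proof of Theorem 2

In a secure network, the merged attack costs more than $\Pi$. Theorem 1 with a zero shock therefore gives $\Pi<\overline\Gamma C$, so $\Gamma\le\overline\Gamma$. Part 2 follows from this and Proposition 1.

For part 1, the identity $d/\sqrt{d-1}=\sqrt d+O(d^{-1/2})$ gives the upper estimate. For the lower estimate, apply Proposition 2 with
$$M=\lfloor d-1/\theta\rfloor,\qquad D=(1-\theta)M,\qquad N=\lceil\sqrt D/\theta\rceil.$$
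For large $d$ we have $N\le M$, so the degree is at most $d$. Since $|x-\sqrt D|\le\theta$,
$$\frac{Dx}{D+x^2}=\frac{\sqrt D}2\left(1-\frac{(x-\sqrt D)^2}{D+x^2}\right)\ge\frac{\sqrt D}2-\frac{\theta^2}{2\sqrt D}.$$
Finally, $\sqrt D=\sqrt{(1-\theta)d}+O_\theta(d^{-1/2})$. ∎

## C Proofs Deferred from Section 6

**Proof of Theorem 3, part 1.** We argue as in [2, Theorem 1], with our Theorem 1 as the merging step. A cascade has $\Pi\ge C=\Lambda-Z$. The merged attack costs more than $\rho\Pi$ and at most $\overline\Gamma\Lambda$. Hence $\rho(\Lambda-Z)\le\overline\Gamma\Lambda$, which rearranges to the claim.

**Part 2.** Since $\rho<\Gamma$, rescaling prizes gives a network with slack $\rho$ and a staggered attack with $\Pi>C>0$. Let this attack have $k$ rounds, and let $\Sigma$ be the network's total stake.

Take $n\ge2k$ disjoint copies of the network. Their union has the same threshold and degree, and it also has slack $\rho$. For each $i<k$, let the shock remove from copy $i$ exactly the stake that the first $k-i$ rounds would have slashed. Its size is at most $(k-1)C$.

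At time $t=1,\dots,n-k+1$, perform round $j$ in copy $t+k-j$, simultaneously for all $j=1,\dots,k$. Each copy performs consecutive rounds, starting from the stakes those rounds require. Each combined attack is therefore feasible. It contains every round exactly once, so it has cost $C$ and prize $\Pi$ and is profitable.

This cascade destroys $(n-k+1)C$ out of a total stake of $n\Sigma$, a fraction of at least $\eta=C/(2\Sigma)$. The fraction removed by the shock tends to zero as $n\to\infty$. ∎

## D Proofs Deferred from Section 7

We keep the notation of Appendix B.1.

### D.1 Proof of Theorem 4

Put $\tau=(1-\theta)/\theta$ and $\mu=1+1/(\tau+2\sqrt\tau)$. Then
$$\kappa=\theta+(1-\theta)\mu=1+\frac{\theta\tau}{\tau+2\sqrt\tau}.$$

**Part 1.** We show that $\Pi\le\kappa C$ whenever the condition holds with weak inequalities. This suffices, because the strict condition with margin $\kappa$ still holds with a slightly larger margin.

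Weighting by loads is the method of [3, 1]. To obtain the exact constant, we use the truncated weights $m_s=\min(\mu\lambda_s,1)$. Since $\pi_s=\theta\lambda_sW_s$, equation (1) gives $\Pi\le\sum_vF_v$, where
$$F_v=\sum_s\big[\theta\lambda_sw_{vs}+m_s(a_{vs}-\theta w'_{vs})\big].$$
It remains to prove $F_v\le\kappa L_v$. Scale $\sigma_v$ to 1 and drop the subscript.

For an exhausted validator, $a_s-\theta w'_s\le(1-\theta)w_s$ and $m_s\le\mu\lambda_s$. Hence $F\le\kappa\sum_s\lambda_sw_s\le\kappa=\kappa L$.

For a survivor, put $u_s=w_s-a_s\in[0,1]$ and $p=\sum_s\lambda_sa_s\le L$. By (2), $w'_s\ge a_s+\min(u_s,R)$. Using $m_s\le1$ and (4),
$$F\le\theta p+(1-\theta)L+\theta\sum_s\big[\lambda_su_s-m_s\min(u_s,R)\big]. \tag{6}$$
Define
$$f(y)=\max\{0,\ (1-\mu R)y,\ y-R\},\qquad y\ge0.$$
Each bracket in (6) is at most $f(\lambda_su_s)$. If $m_s=\mu\lambda_s$, this follows from $\min(u_s,R)\ge u_sR$. If $m_s=1$, it follows from $\min(u_s,R)\ge\min(\lambda_su_s,R)$.

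The function $f$ is nondecreasing, 1-Lipschitz and convex, with $f(0)=0$. In particular, it is superadditive. Since $\sum_s\lambda_su_s\le1-p=R+(L-p)$, the sum in (6) is at most $f(R)+L-p$. Therefore
$$F\le L+\theta R(1-\mu R)_+.$$

We need $\theta R(1-\mu R)\le(\kappa-1)(1-R)$. As $\kappa-1=\theta\tau(\mu-1)$, this is equivalent to
$$(\tau+2\sqrt\tau)R(1-R)\le R^2+\tau(1-R).$$
The right side minus the left side equals $\big(R-\sqrt\tau(1-R)\big)^2$, which proves part 1.

**Part 2.** Take integers $M>N\ge1$, and put $t=N/M$, $\ell=1-t$ and $\delta=t/\tau$. There are $M$ rows of stake 1 and $N$ columns of stake $\delta$. Each row and column allocate their entire stakes to a grid service of prize $\theta(1+\delta)/M$, whose load is thus $1/M$.

Each row also allocates $\ell$ to a separate *side service* of prize $\ell$. The only other validator of that service is a new one, which has stake $\tau\ell$ and allocates all of it there. The side service has total allocation $\ell/\theta$ and load 1.

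The condition holds with weak inequalities. Indeed, the load-weighted allocations are $\ell+N/M=1$ for a row, $\delta$ for a column, and $\tau\ell$ for each new validator.

In round 1, each row attacks its side service alone and loses $\ell$. In round 2, the columns attack the grid, which is feasible because $\theta(t+\delta)=\delta$. The totals are
$$C=M\ell+N\delta,\qquad\Pi=M\ell+N\theta(1+\delta).$$
Hence $\Pi-C=N\theta\ell$, and
$$\frac\Pi C=1+\frac{\theta\tau\,t(1-t)}{t^2+\tau(1-t)}.$$
This tends to $\kappa$ as the rational number $t$ tends to $\sqrt\tau/(1+\sqrt\tau)$.

Choose $t$ with $\Pi/C>\rho$, and divide all prizes by a number strictly between $\rho$ and $\Pi/C$. The condition then holds with margin $\rho$, and the attack is profitable. Splitting each validator into equal pieces, with its allocations divided equally, preserves both the condition and the attack. For $\theta=1/2$, the choice $M=2$, $N=1$ gives the example mentioned after the theorem.

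**Part 3.** Under the condition, $\Pi\le\sum_v\sum_s\lambda_s\hat\alpha_{vs}$. An exhausted validator contributes at most $\sum_s\lambda_sw_{vs}\le L_v$. By (3) and (4), a survivor contributes at most
$$L_v+\Big(\max_s\theta_s\Big)\frac{L_v}{\sigma_v}\sum_s\lambda_sw_{vs}\le\Big(1+\max_s\theta_s\Big)L_v.$$
Sum over validators and rescale prizes as in part 1. ∎

### D.2 Proof of Theorem 5

Let $\Sigma=\sum_v\sigma_v$, and write $\phi(J)=\sum_{s\in J}\phi_s$. Order $A$ by nonincreasing threshold, and let $H$ be the longest prefix with $\phi(H)<1$.

If $H=A$, put $x=0$. Otherwise, let $s^*$ be the next service, with parameters $\phi^*$ and $\theta^*$, and put $x=\theta^*$ and $h=1-\phi(H)\in(0,\phi^*]$. Define
$$B=x+\sum_{s\in A}\phi_s(\theta_s-x)_+=\sum_{s\in H}\phi_s\theta_s+h\theta^*,$$
where the last term is omitted if $H=A$. We construct a single attack of cost at most $B\Sigma+\max_v\sigma_v$, and then prove $\Lambda\ge B\Sigma$.

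**The single attack.** This is a variant of the consolidated attack of [1]. Choose a set $U$ of validators whose total stake lies between $x\Sigma$ and $x\Sigma+\max_v\sigma_v$. They attack with their full allocations, and lose at most their total stake. The other validators supply the remaining requirement, which is at most $\phi_s(\theta_s-x)_+\Sigma$ for each $s\in A$. The cost is at most $B\Sigma+\max_v\sigma_v$.

In a symmetric network with $\theta|V|$ an integer, $U$ can have stake exactly $x\Sigma$. The cost is then at most $B\Sigma$.

**A bound for one validator.** Fix a validator and scale its stake to 1. Put $b_s=w'_s-a_s\ge0$ and $b(J)=\sum_{s\in J}b_s$. If $w'_s<\phi_s$, then $w'_s$ is the validator's entire stake at that time. In that case its stake after the round is at most $b_s$.

Let $J\subseteq H$, and let $r$ be the validator's stake at any time after all of $J$ has been attacked. Then
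$$r\le1-\phi(J)+b(J). \tag{7}$$
If some $s\in J$ has $w'_s<\phi_s$, this follows from $r\le b_s$. Otherwise, $a_s=\phi_s-b_s$ throughout $J$, and it follows from $r\le(1-\sum_{s\in J}a_s)_+$.

For later use, restore the subscripts and weight each validator's scaled quantities by $\sigma_v$. By (1),
$$\sum_v\sigma_v(\phi_s-b_{vs})\ge\theta_s\phi_s\Sigma. \tag{8}$$
Indeed, in unscaled units the left side is $\sum_v(a_{vs}+w_{vs}-w'_{vs})\ge\sum_v\hat\alpha_{vs}$.

If $H=A$, then (7) gives $L\ge\sum_{s\in H}(\phi_s-b_s)$, and (8) proves $\Lambda\ge B\Sigma$. We may therefore assume that $s^*$ exists.

**The service $s^*$.** Let $P\subseteq H$ consist of the services attacked in rounds strictly before that of $s^*$, and put $Q=H\setminus P$. Define
$$\bar r=1-\phi(P)=h+\phi(Q),\qquad u=\min(\phi^*,\bar r)\ge h,\qquad\nu=h/u\in(0,1].$$
These numbers do not depend on the validator.

For our fixed validator, let $r$ be its stake at the start of the round in which $s^*$ is attacked. Let $a^*\le\min(\phi^*,r)$ be the amount it uses against $s^*$, and put $y=\min(u,r)-a^*\le u$. We claim that
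$$R\le b(H)+\nu y. \tag{9}$$
By (7), $r\le\bar r+b(P)$. Since $u\le\bar r$, it follows that
$$r-a^*=y+(r-u)_+\le y+\bar r-u+b(P). \tag{10}$$
There are three cases.

- If $y<0$, then $u<\phi^*$, so $u=\bar r$. By (10), $R\le r-a^*\le y+b(P)\le\nu y+b(H)$.
- If $y\ge0$ and $w'_s<\phi_s$ for some $s\in Q$, then $R\le b_s\le b(H)+\nu y$.
- Otherwise, $y\ge0$ and $a_s=\phi_s-b_s$ throughout $Q$. The services in $Q$ are attacked no earlier than $s^*$, so (10) gives
$$R\le\big(r-a^*-\phi(Q)+b(Q)\big)_+\le\big(y-(u-h)+b(H)\big)_+.$$
Since $u-h=(1-\nu)u\ge(1-\nu)y$, this is at most $\nu y+b(H)$.

This proves (9).

**Summing over validators.** As $1=\phi(H)+\nu u$, inequality (9) is equivalent to
$$L\ge\sum_{s\in H}(\phi_s-b_s)+\nu(u-y).$$
Since $u\le\phi^*$ and $w'_{s^*}=\min(\phi^*,r)$,
$$u-y=a^*+(u-w'_{s^*})_+\ge\theta^*u+(a^*-\theta^*w'_{s^*}).$$
Multiply by $\sigma_v$ and sum over validators. Applying (8) to each $s\in H$ and (1) to $s^*$ gives
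$$\Lambda\ge\Sigma\Big(\sum_{s\in H}\phi_s\theta_s+\nu u\,\theta^*\Big)=B\Sigma.\qquad∎$$
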